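# Testing for anticipation in functional linear regression with functional response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a functional response depends only on the past and present of a functional regressor. The regressor may be endogenous and its functional instrument arbitrarily weak. The curves are i.i.d. and sub-Gaussian, and the regression and first-stage operators are bounded, with known constants. The tail sums of the eigenvalues of the instrument and of the regressor are $O(k^{1-a})$ and $O(k^{1-b})$, where $a>1$ and $1\le b\le a$. We show that the smallest uniformly detectable amount of anticipation, measured by mean-square error in the reduced form, is $n^{-\kappa}$ up to logarithmic factors, with
$$\kappa=\min\Big\{\frac{2a}{2a+1},\ \frac{a-1}{a-b+1}\Big\}.$$
A single test attains this rate for all $(a,b)$ in a bounded range, without identifying the operator. If the Hilbert–Schmidt norm of the operator is bounded, the second term disappears.

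*JEL classification:* C12, C14, C26

*Keywords:* Functional regression, Instrumental variables, Causal operator, Minimax testing

## 1. Introduction

When both variables in a regression are curves indexed by time, the response may load on later values of the regressor. Whether it does is often the economic question, as in Sims (1972). Benatia, Carrasco and Florens (2017), henceforth BCF, study the model $Y=\Pi Z+U$ with an exogenous or instrumented $Z$, and single out dependence on the past alone as a hypothesis of interest. They find that electricity consumption is related to later temperatures, but caution that their estimates carry a regularization bias. Their test requires a fully specified $\Pi$, so it cannot settle the matter.

In this paper, we determine how much anticipation can be detected. Under the null, $\Pi$ is any causal operator with a given norm bound. This includes distributed lags, instantaneous effects and pure delays. The nuisance parameter is infinite dimensional and need not be compact or identified.

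For sub-Gaussian data with a bounded first stage, we obtain the minimax rate up to logarithmic factors. It depends on the spectral decay exponents $a$ of the instrument and $b\le a$ of the regressor. The nuisance parameter leaves the classical exponent $2a/(2a+1)$ unchanged if and only if
$$b\ge \frac32+\frac1{2a}.$$
For an exogenous regressor, this reads $a\ge(3+\sqrt{17})/4$. Below the threshold, causal models can imitate anticipation, and every test loses a power of $n$.

Most work on causal functional models imposes the restriction and estimates the operator (Malfait and Ramsay, 2003; Kneip et al., 2026). Dette and Tang (2021) develop inference for a smooth kernel, and Seong and Seo (2021) for an identified instrumental model. With a scalar response and a simple null, Hilgert et al. (2013) obtain minimax tests and Seo (2026) obtains identification-robust tests. Breunig and Chen (2024) find minimax rates in nonparametric instrumental regression, under an identification condition and for nulls of restricted complexity.

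The closest work is Lundborg et al. (2022). Their conditional independence test can be applied at a fixed date to an exogenous regressor. It needs the product of two mean-square prediction errors, one of them for the future given the past, to be $o(1/n)$. Its power is measured by a conditional covariance rather than by prediction error. They also show that no nontrivial test exists without restrictions on the model.

Our contribution is the separation exponent, a test that attains it, and the lower bound. To our knowledge, none of these was available for this hypothesis, even in the exogenous case. We need no rank condition, eigenvalue gap or homoskedasticity, and no model for forecasting $Z$.

Section 2 presents the model and the test. Section 3 gives the rates. Section 4 selects the tuning parameters from the data, and Section 5 concludes. Proofs are in the Appendix.

## 2. The model and the test

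### 2.1. The model

Let $\mathcal S\subset\mathcal T$ be bounded intervals of positive length, $\mathcal E=L^2(\mathcal S)$ and $\mathcal F=L^2(\mathcal T)$. We observe i.i.d. copies of a centered triple $(Y,Z,W)\in\mathcal E\times\mathcal F\times\mathcal F$. The time index of the instrument $W$ plays no role.

We write $V_X$ and $C_{XW}$ for covariance operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\|\cdot\|_q$ for the $L^q(P)$ norm. Let $t_k(V)=\sum_{j\ge k}\lambda_j(V)$, with the eigenvalues in decreasing order. A prime denotes transposition, without complex conjugation.

Fix $R\ge1$, $\bar a>1$ and $\delta\in(0,1/2)$. Throughout, $1<a\le\bar a$ and $1\le b\le a$. Constants, including those hidden in $\lesssim$ and in "$n$ large", depend only on $(R,\bar a,\delta)$.

**Assumption 1.** $Y=\Pi Z+U$, $C_{UW}=0$ and $C_{ZW}=\Gamma V_W$, where $\|\Pi\|\le R$ and $\|\Gamma\|\le R$.

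**Assumption 2.** For $X\in\{Y,Z,W\}$, all $\varphi$ and all $q\ge2$, $\|\langle X,\varphi\rangle\|_q\le R\sqrt q\,\|\langle X,\varphi\rangle\|_2$.

**Assumption 3.** $\operatorname{tr}V_Y\le R$, and for all $k\ge 1$, $t_k(V_W)\le Rk^{1-a}$ and $t_k(V_Z)\le Rk^{1-b}$.

Let $\mathcal P(a,b)$ be the set of laws satisfying these assumptions. The first stage $\Gamma$ is not bounded from below. The exogenous case is $W=Z$, $b=a$. The value $b=1$ only bounds $E\|Z\|^2$, while Brownian motion has exponent 2.

A bounded operator $\Pi$ is *causal* if, for every $s$, $\Pi\varphi$ vanishes before $s$ whenever $\varphi$ does. It is *historical* if it has a square integrable kernel $\pi(s,t)$ that vanishes for $t>s$. The historical operators are exactly the causal Hilbert–Schmidt operators. The null hypothesis is
$$H_0:\ \text{Assumption 1 holds with a causal }\Pi .$$

### 2.2. Identification

We measure anticipation by
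$$A(P)=\inf_{\Pi_0\text{ causal}}E\|\Pi\Gamma W-\Pi_0\Gamma W\|^2, \tag{1}$$
with no bound on $\|\Pi_0\|$. The curves $\Pi\Gamma W$ and $\Gamma W$ are the linear projections of $Y$ and $Z$ on $W$. Hence $A(P)$ is identified even when $\Pi$ is not.

When $W=Z$, $A(P)$ is the increase in linear prediction error caused by ignoring the future of $Z$. It can vanish for a noncausal $\Pi$, for instance when the instrument is irrelevant. We claim no power in that case.

### 2.3. The test statistic

To lighten notation, suppose that $10n$ observations are available, which affects only constants. We use a pilot sample and a second sample of size $n$ each, and three blocks of size $2n$. The remainder is kept for Section 4.

Let $\kappa=\kappa(a,b)=\min\{2a/(2a+1),\,(a-1)/(a-b+1)\}$. Put $\ell=\log n$ and $n_*=n/(C_0\ell^8)$ for a large constant $C_0$. Let $D=2^L$ be the largest power of two not exceeding $n_*^{\kappa/(a-1)}$, and set
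$$r=D^{1-a},\qquad \beta_l=r2^{-l},\qquad d_l=\lceil\beta_l^{-1/a}\rceil,\qquad l=0,\dots,L .$$
Then $n_*^{-\kappa}\le r\lesssim n_*^{-\kappa}$, $\beta_L=D^{-a}$ and $d_L=D$. Moreover,
$$D\le n_*,\qquad \frac{2^{l(1/2-b)}\sqrt{d_l}}{\beta_l}\le2n_*,\qquad \frac{2^{-l/2}\sqrt{d_l}}{r}\le2n_* . \tag{2}$$
To see this, bound $d_l$ by $2\beta_l^{-1/a}$. Both ratios become geometric in $l$, and the second decreases. Both start at $\sqrt2\,r^{-(2a+1)/(2a)}$, and the first ends at $\sqrt2\,D^{a-b+1}$. These two endpoints produce the two terms of $\kappa$.

*Step 1: blocks.* Let $P^X_k$ be the orthogonal projection on the span of the first $k$ pilot curves $X_i$. For $X\in\{Y,Z\}$, put
$$Q^X_l=P^X_{2^{l+1}-1}-P^X_{2^l-1}\quad(l<L),\qquad Q^X_L=I-P^X_{2^L-1}.$$
Let $w\in\mathbb R^d$, $d\le D$, be the coordinates of $P^W_DW$ in the Gram–Schmidt basis of the pilot curves. Let $w_l=p_lw$ be the subvector corresponding to $P^W_{d_l}$. Let $\hat\Sigma$ be the mean of $ww'$ over the second sample.

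*Step 2: reduced forms.* Take $N\sim\text{Poisson}(n)$ observations from a block. Draw independent weights $\omega_i=2\exp(\sqrt{-1}\,\vartheta_i)$, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Then
$$E\omega=1,\qquad E\omega^k=0\quad(k\ge2). \tag{3}$$
Define
$$\hat m_X=\sum_{l=0}^L\Big(\sum_{i\le N}\omega_i\,Q^X_lX_i\,w_{li}'\Big)\Big(\sum_{i\le N}\omega_i\,w_{li}w_{li}'\Big)^{-1}p_l\,\hat\Sigma^{1/2}. \tag{4}$$
This is an operator on $\mathbb C^d$, or equivalently a curve with values in $\mathbb C^d$. The three blocks give $\hat m_Y^{(1)}$, $\hat m_Y^{(2)}$ and $\hat m_Z$.

*Step 3: causal fit.* Let $B=\sum_l\beta_lQ^Z_l$. Let $\mathsf P_s$ be the orthogonal projection on $B^{1/2}\mathcal F_s$, where $\mathcal F_s\subset\mathcal F$ consists of the functions that vanish after $s$. Put
$$\hat H_s=\big(I+\hat m_Z'B^{-1/2}\mathsf P_sB^{-1/2}\hat m_Z\big)^{-1},\qquad 
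T=\operatorname{Re}\int_{\mathcal S}\hat m_Y^{(1)}(s)'\,\hat H_s\,\hat m_Y^{(2)}(s)\,ds. \tag{5}$$
Set $\hat H_s=0$ if the inverse does not exist or has norm above $n^6$. Set $T=0$ if some $N$ exceeds $2n$ or (4) is undefined. The test rejects when $T>C_1r\ell$, for a large constant $C_1$.

The statistic estimates the minimum of a Tikhonov criterion over historical operators. With many instruments, the bias of such a minimum can exceed the quantity to be detected. By (3), polynomials in the weighted sums are exactly unbiased, and this is why we use the weights.

The weights play the role of the imaginary noise that Stefanski (1989) uses for Gaussian errors. Using pilot curves as a basis follows Halko et al. (2011). Regularizing different output blocks at different levels appears in Jin et al. (2023).

## 3. Rate of separation

Let $\rho_n$ be the infimum of the $\rho$ for which some test, possibly randomized, has two properties on $\mathcal P(a,b)$. It rejects with probability at most $\delta$ under $H_0$, and with probability at least $1-\delta$ when $A(P)\ge\rho$.

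**Theorem 1.** *Let $1<a\le\bar a$ and $1\le b\le a$. For $n$ large,*
$$n^{-\kappa(a,b)}(\log n)^{-2}\ \lesssim\ \rho_n\ \lesssim\ n^{-\kappa(a,b)}(\log n)^{10}.$$
*When $b=a$, the same bounds hold on the exogenous subclass $W=Z$.*

The theorem follows from the next two propositions.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, and that Assumption 3 holds for $k\le n$. There are constants $C_0,C_1,C_2$ such that, for $n$ large, the test of Section 2.3 has level $\delta$, and has power at least $1-\delta$ when $A(P)\ge C_2n^{-\kappa}\ell^{10}$.*

**Proposition 3.** *For $n$ large, (i) $\rho_n\gtrsim n^{-2a/(2a+1)}$ and (ii) $\rho_n\gtrsim n^{-(a-1)/(a-b+1)}\ell^{-2}$. Both bounds hold within Gaussian laws and, when $b=a$, within Gaussian laws with $W=Z$.*

**Remark 3.1.** Bound (i) is the familiar cost of detecting a signal, and it already applies to the null $\Pi=0$ (compare Hilgert et al., 2013; Mikusheva and Sun, 2022). Bound (ii) is the cost of the unknown causal operator. It has the smaller exponent exactly when $b<3/2+1/(2a)$.

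**Remark 3.2.** Endogeneity can cost a power of $n$. For $a=2$, the exponent is $4/5$ in the exogenous case and whenever $b\ge7/4$. It falls to $1/2$ at $b=1$.

**Remark 3.3.** For $b=1$, the rate $n^{-(a-1)/a}$ is the order of $\min_k(k^{1-a}+k/n)$, the bias–variance trade-off for estimating the reduced form. The usual polynomial advantage of testing over estimation is then lost.

BCF assume that $\Pi$ is Hilbert–Schmidt, which excludes instantaneous effects and pure delays. A bound on that norm removes the second regime.

**Proposition 4.** *Replace $\|\Pi\|\le R$ by $\|\Pi\|_{HS}\le R$ in Assumption 1. Then, for every $b\in[1,a]$ and $n$ large,*
$$n^{-2a/(2a+1)}\lesssim\rho_n\lesssim n^{-2a/(2a+1)}\ell^{10}.$$

## 4. Data-driven selection of $a$ and $b$

Split the remaining $2n$ observations in half. Build new projections $P^X_k$ from the first half, and let $\hat t^X_k$ be the mean of $\|(I-P^X_{k-1})X\|^2$ over the second. Let $C_*$ be the constant of Lemma 6 below.

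Take the largest $\hat a\in[1,\bar a]$, and then the largest $\hat b\in[1,\hat a]$, such that
$$\hat t^W_k\le2C_*k^{1-\hat a},\qquad \hat t^Z_k\le2C_*k^{1-\hat b},\qquad k=1,\dots,n.$$
Accept $H_0$ if there is no such pair or if $\hat a=1$. Otherwise, run the test with $(\hat a,\hat b)$, using the constants that correspond to $\max(R,4C_*)$ and $\delta/2$.

**Proposition 5.** *This test depends only on $(n,R,\bar a,\delta)$. For $n$ large, on every class $\mathcal P(a,b)$ with $1<a\le\bar a$ and $1\le b\le a$, it has level $\delta$, and has power at least $1-\delta$ when $A(P)\ge Cn^{-\kappa(a,b)}\ell^{10}$.*

## 5. Conclusion

Under Assumptions 1–3, the absence of anticipation can be tested without identifying the operator, and two spectral exponents determine the minimax exponent. Several questions remain.

- The logarithmic factors in Theorem 1 do not match.
- The test needs the bound $R$, and its critical value is conservative. Applied use calls for a sharper calibration.
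- We have not treated $b>a$, dependent observations or discretely observed curves.

## Appendix. Proofs

We use two published results.

**(KL)** (Koltchinskii and Lounici, 2017, Theorem 9.) Let a centered $x$ satisfy the inequality in Assumption 2 and have covariance $V$ with $\|V\|\le1$. Let $\hat V$ be the mean of $xx'$ over $j$ independent copies. For $t\ge1$, with probability at least $1-e^{-t}$, $\|\hat V-V\|\lesssim\sqrt u+u$, where $u=(\operatorname{tr}V+t)/j$.

**(LP)** (Last and Penrose, 2011, Theorem 1.1.) If $f$ is a square integrable function of a Poisson process with intensity measure $\mu$, then
$$E|f|^2=\sum_{j\ge0}\frac1{j!}\int|E\,\nabla_{z_1}\cdots\nabla_{z_j}f|^2\,d\mu^j,$$
where $\nabla_zf$ is the change in $f$ when the point $z$ is added.

### Proof of Proposition 2

We need four lemmas. Write $c_Y=1$, $c_Z=b$ and $c_W=a$.

**Lemma 6.** *Let $V_{X,k}=(I-P^X_{k-1})V_X(I-P^X_{k-1})$. With probability at least $1-\delta/4$, for all $X\in\{Y,Z,W\}$ and $k\le n$,*
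$$\|V_{X,k}\|\le C_*k^{-c_X},\qquad \operatorname{tr}V_{X,k}\le C_*k^{1-c_X}.$$

*Proof.* Write $V=V_X$, $j=k-1$ and $\beta=Cj^{-c_X}$. Given a small constant $\epsilon$, for $C$ large,
$$\operatorname{tr}V(V+\beta)^{-1}\le\epsilon j+t_{\lceil\epsilon j\rceil}(V)/\beta\le2\epsilon j .$$
Apply (KL) to $(V+\beta)^{-1/2}X$ with $t=\epsilon j$. Outside an event of probability $e^{-\epsilon j}$, the first $j$ pilot curves satisfy $\hat V\succeq V-(V+\beta)/2$. Every unit $\varphi$ orthogonal to them then has $\langle\varphi,V\varphi\rangle\le\beta$.

Take a union bound over $j\ge j_0$, for a large constant $j_0$, and use $\|V\|\le R$ for $j<j_0$. Finally, $\operatorname{tr}V_{X,k}\le(k-1)\|V_{X,k}\|+t_k(V)$. ∎

The pilot curves $W_i$ lie almost surely in the closure of the range of $V_W$. So, given the pilot, $\Sigma=E(ww')$ is nonsingular. By (KL) and $D=o(n)$, we have $\Sigma/2\preceq\hat\Sigma\preceq3\Sigma/2$ with probability tending to one. From now on, we condition on the first two samples, and assume this event and that of Lemma 6.

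The next lemma approximates a causal operator by a historical one. It combines the Gram inequality for causal systems (see Poolla et al., 1994) with a log-determinant argument familiar from Lai and Wei (1982).

**Lemma 7.** *Let $\Pi$ be causal with $\|\Pi\|\le R$, let $f:\mathbb R^p\to\mathcal F$ be linear, and let $\alpha>0$. There is a historical $\Pi_0$ with*
$$\|(\Pi-\Pi_0)f\|_{HS}^2+\alpha\|\Pi_0\|_{HS}^2\le R^2\alpha\log\det(I+f'f/\alpha).$$

*Proof.* View $f$ and $h=\Pi f$ as curves in $\mathbb R^p$. Put $\mathcal K_s=\int_{t\le s}f(t)f(t)'dt$ and $\mathcal L_s=R^{-2}\int_{t\le s}h(t)h(t)'dt$. Causality gives $\mathcal L_s\preceq\mathcal K_s$. Choose
$$\pi_0(s,t)=h(s)'(\alpha+\mathcal K_s)^{-1}f(t)\,1\{t\le s\}.$$
The left-hand side then equals
$$\int\alpha\,h(s)'(\alpha+\mathcal K_s)^{-1}h(s)\,ds\le\int\alpha\,h(s)'(\alpha+\mathcal L_s)^{-1}h(s)\,ds=R^2\alpha\int\frac{d}{ds}\log\det(\alpha+\mathcal L_s)\,ds .$$
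The result follows from $\mathcal L_\infty\preceq f'f$. ∎

Define $m_X$ by replacing the weighted sums in (4) by their expectations. Define $H_s$ by using $m_Z$ in (5), and let $v=\int m_Y(s)'H_sm_Y(s)\,ds$. The ridge formula, applied for each $s$, gives
$$v=\min_{\Pi_0\text{ historical}}\ \|m_Y-\Pi_0m_Z\|_{HS}^2+\|\Pi_0B^{1/2}\|_{HS}^2. \tag{6}$$

**Lemma 8.** *We always have $A(P)\lesssim\ell(v+r)$. Under $H_0$, $v\lesssim r\ell$.*

*Proof.* Put $X^\circ=\Theta W$, with $\Theta=\Pi\Gamma$ for $X=Y$ and $\Theta=\Gamma$ for $X=Z$. Let $\bar X$ be the sum over $l$ of the linear projections of $Q^X_lX$ on $w_l$. For every bounded $\Pi_0$, the quantities $\|m_Y-\Pi_0m_Z\|^2_{HS}$ and $E\|\bar Y-\Pi_0\bar Z\|^2$ agree within a factor of two.

Let $W_l^\perp$ be the residual from projecting $W$ on $w_l$. Its covariance is at most $V_{W,d_l+1}$. It therefore has norm $\lesssim\beta_l$, and trace $\lesssim r$ when $l=L$. By Assumption 1,
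$$X^\circ-\bar X=\sum_lQ^X_l\Theta W_l^\perp .$$
Since $Q^X_l$ has rank at most $2^l$ for $l<L$,
$$E\|X^\circ-\bar X\|^2\lesssim\sum_{l<L}2^l\beta_l+r\lesssim r\ell,\qquad \operatorname{cov}(Z^\circ-\bar Z)\preceq C\ell B. \tag{7}$$
The second bound uses Cauchy–Schwarz over the $L+1$ terms. For historical $\Pi_0$, it follows that
$$A(P)\le E\|Y^\circ-\Pi_0Z^\circ\|^2\lesssim\|m_Y-\Pi_0m_Z\|_{HS}^2+r\ell+\ell\|\Pi_0B^{1/2}\|_{HS}^2 .$$
This proves the first claim.

Under $H_0$, (7) gives $\|m_Y-\Pi m_Z\|_{HS}^2\lesssim r\ell$. Let $B_0=\sum_{l<L}\beta_lQ^Z_l$, so that $B\preceq B_0+\beta_LI$ and $\|\Pi B_0^{1/2}\|_{HS}^2\le R^2rL$. Apply Lemma 7 with $\alpha=\beta_L$ and $f=(m_Z,B_0^{1/2})$, restricting $B_0^{1/2}$ to its range. Here $p\le2D$ and $\|f\|\lesssim1$, so the bound in that lemma is $\lesssim\beta_LD\ell=r\ell$. Inserting the resulting $\Pi_0$ in (6) proves the second claim. ∎

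It remains to compare $T$ with $v$. For a random element $x$ of a complex Hilbert space, with independent copy $\tilde x$, define
$$\nu(x)=\|E\,xx^*\|_{HS}^{1/2}=\big(E|\langle x,\tilde x\rangle|^2\big)^{1/4}.$$
Operators are treated as elements of the Hilbert–Schmidt space. The quantity $\nu(x)$ is the Schatten 4-norm of $\varphi\mapsto\langle\varphi,x\rangle\in L^2(P)$, so it obeys the triangle inequality. It is at most $(E\|x\|^2)^{1/2}$. It does not increase under nonrandom linear contractions or multiplication by an indicator.

Let $f_1,f_2$ be Hilbert-valued random curves, and let $(F_s)$ be random operators with $\sup_sE\|F_s\|_{HS}^2<\infty$. If the three are independent, then
$$\Big\|\int f_1'f_2\,ds\Big\|_2\le\nu(f_1)\nu(f_2),\qquad\Big\|\int f_1'F_sf_2\,ds\Big\|_2\le\nu(f_1)\nu(f_2)\sup_s\nu(F_s). \tag{8}$$
For the second bound, expand the second moment. By independence and Cauchy–Schwarz, it is at most
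$$\iint\|Ef_1(s)f_1(t)^*\|_{HS}\,\|Ef_2(s)f_2(t)^*\|_{HS}\,\nu(F_s)\nu(F_t)\,ds\,dt .$$
Now apply Cauchy–Schwarz in $(s,t)$. The first bound is proved in the same way.

Call a real random vector $x$ *$\Omega$-dominated* if $\|\langle x,\varphi\rangle\|_q\le\sqrt q\,\langle\varphi,\Omega\varphi\rangle^{1/2}$ for all $\varphi$ and $q\ge2$. Call it *$\eta$-small* if this holds with $\|\Omega\|_{HS}\le\eta/\sqrt n$ and $\operatorname{tr}\Omega\le\eta$.

**Lemma 9.** *Let $\psi=\sum_{t\le M}x_ty_t'$, where the $2M$ vectors are $\eta$-small and arbitrarily dependent. With i.i.d. copies $\psi_i$, put $\Xi=\sum_{i\le N}\omega_i\psi_i-nE\psi$. Let $G$ be real and nonrandom with $\|G\|\le g$, where $g\ge1$. Let $K=\lceil20\log_2n\rceil$ and*
$$\max(64MgK^2\eta,\ 2n^{-5})\le\theta\le1/2 .$$
*Then $F=\Xi(I+G\Xi)^{-1}$ exists on an event $\mathcal A$ with $P(\mathcal A^c)\le2n^{-9}$, and*
$$g\,\nu(F1_{\mathcal A})\le3\theta,\qquad g^2E\|F1_{\mathcal A}\|_{HS}^2\le4n,\qquad g\|F1_{\mathcal A}\|_{HS}\le2n^5 .$$

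*Proof.* Expand a bounded $k$-linear form evaluated at $\sum_i\omega_i\psi_i$. By (3), terms with a repeated index have mean zero. The expected number of tuples of distinct indices is $n^k$. Hence $E\Phi(\Xi+c)=\Phi(c)$ for every complex polynomial $\Phi$ and every nonrandom $c$.

Let $\Xi_k=\Xi(G\Xi)^{k-1}$. By this identity, the mean of its $j$th difference at the points $\omega_1\psi_1,\dots,\omega_j\psi_j$ is
$$S_j=\sum_\sigma(\omega_{\sigma(1)}\psi_{\sigma(1)})\,G\cdots G\,(\omega_{\sigma(k)}\psi_{\sigma(k)}),$$
where $\sigma$ runs over the surjections from $\{1,\dots,k\}$ to $\{1,\dots,j\}$. Applying (LP) to linear functionals of $\Xi_k$ gives
$$\nu(\Xi_k)^2\le\sum_{j=1}^k\frac{n^j}{j!}\nu(S_j)^2,\qquad E\|\Xi_k\|_{HS}^2=\sum_{j=1}^k\frac{n^j}{j!}E\|S_j\|_{HS}^2. \tag{9}$$

If $x$ is $\Omega$-dominated, Minkowski's inequality gives $\big\|\|Jx\|\big\|_q\le(q\operatorname{tr}J\Omega J')^{1/2}$ for real nonrandom $J$. So, for $\eta$-small $x$ and $y$,
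$$\|y'Gx\|_q\le2qg\eta,\qquad\text{and}\qquad\|y'Gx\|_q\le qg\eta/\sqrt n\ \text{ if they are independent}. \tag{10}$$
For the second bound, condition on $x$ and use $\operatorname{tr}(\Omega_yG\Omega_xG')\le g^2\|\Omega_x\|_{HS}\|\Omega_y\|_{HS}$.

Each $S_j$ is a sum of at most $(kM)^k$ terms $\zeta\Lambda xy'$. Here $|\zeta|=2^k$, the vectors $x,y$ are $\eta$-small, and $\Lambda$ is a product of $k-1$ scalars of the form in (10). At least $j-1$ of these scalars join different observations. Hölder's inequality with $q=8k$ gives
$$\|\Lambda\|_8\le(16kg\eta)^{k-1}n^{-(j-1)/2}.$$
By Hölder's inequality again, and by (10) with $G=I$,
$$\nu(\Lambda xy')\le\|\Lambda\|_8\big(\|\langle x,\tilde x\rangle\|_8\|\langle y,\tilde y\rangle\|_8\big)^{1/2}\le8\eta\|\Lambda\|_8/\sqrt n,$$
and $(E\|\Lambda xy'\|_{HS}^2)^{1/2}\le8\eta\|\Lambda\|_8$. Substituting in (9), we obtain for $k\le K$
$$g\,\nu(\Xi_k)\le\theta^k,\qquad g\,(E\|\Xi_k\|_{HS}^2)^{1/2}\le\sqrt n\,\theta^k .$$

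Let $F_K=\sum_{k=1}^K(-1)^{k-1}\Xi_k$, and let $\mathcal A$ be the event that $\|(G\Xi)^K\|\le n^{-10}$ and $g\|F_K\|_{HS}\le n^5$. Markov's inequality gives $P(\mathcal A^c)\le n^{-19}+n^{-9}$. On $\mathcal A$, we have $F=F_K(I-(-G\Xi)^K)^{-1}$, so $g\|F-F_K\|_{HS}\le2n^{-5}$. The three bounds follow. ∎

We return to Proposition 2. Since $P(N>2n)\to0$, we may treat the three blocks as unlimited.

*The estimation errors.* Fix $X\in\{Y,Z\}$, and put $\gamma_l=r$ for $Y$ and $\gamma_l=\beta_l$ for $Z$. Let
$$\Sigma_l=E(w_lw_l'),\qquad u_l=\Sigma_l^{-1/2}w_l,\qquad J_l=\Sigma_l^{-1/2}p_l\hat\Sigma^{1/2},$$
so that $\|J_l\|\le2$. Let $e_l$ be the residual from projecting $Q^X_lX$ on $u_l$. Then
$$\hat m_X-m_X=\sum_l\sqrt{\gamma_l}\,\mathsf E_l(I+\Delta_l)^{-1}J_l, \tag{11}$$
where
$$\mathsf E_l=\frac1{n\sqrt{\gamma_l}}\sum_i\omega_ie_{li}u_{li}',\qquad\Delta_l=\frac1n\sum_i\omega_iu_{li}u_{li}'-I .$$
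Let $\Xi$ be the direct sum over $l$ of $\begin{pmatrix}0&\mathsf E_l\\0&\Delta_l\end{pmatrix}$ and of its transpose. Let $\mathsf D$ be the projection on the second component of every summand. Then $\Xi(I+\mathsf D\Xi)^{-1}$ is block diagonal, and it contains each $\mathsf E_l(I+\Delta_l)^{-1}$ and its transpose as sub-blocks.

By Assumption 2, $e_l$ is dominated by $4R^2Q^X_lV_XQ^X_l$. By Lemma 6, this operator has Hilbert–Schmidt norm $\lesssim2^{l(1/2-c_X)}$ and trace $\lesssim2^{l(1-c_X)}$. The vector $u_l$ is dominated by $R^2I$, for which the two bounds are $R^2\sqrt{d_l}$ and $R^2d_l$. In both cases, the second bound is $\lesssim\sqrt n$ times the first.

By (2), after rescaling the two factors, $e_lu_l'/(n\sqrt{\gamma_l})$ and $u_lu_l'/n$ are products of $\eta$-small vectors, with
$$\eta=C\sqrt{n_*/n}=CC_0^{-1/2}\ell^{-4}.$$
Thus $\Xi$ has the form required by Lemma 9, with $M=4(L+1)$. We take $g=C\ell$ large enough for the operators below. These two constants $C$ do not depend on $C_0$. So, for $C_0$ large, Lemma 9 applies with $\theta=\delta/56$.

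*The response.* By (11), $\hat m_Y-m_Y=\sqrt r\,\mathsf U\,\Xi(I+\mathsf D\Xi)^{-1}\mathsf V$, with $\mathsf U,\mathsf V$ nonrandom and of norm $\lesssim\sqrt\ell$. For $j=1,2$, let $y_j$ equal $\hat m_Y^{(j)}$ on the event of Lemma 9, and $m_Y$ otherwise. Then
$$\nu(y_j-m_Y)\le\sqrt r,\qquad E\|y_j\|^2\lesssim n. \tag{12}$$
Put $\tilde T=\int y_1'\hat H_sy_2\,ds$, with $\hat H_s=0$ if $\hat m_Z$ is undefined. Then $T=\operatorname{Re}\tilde T$ with probability tending to one.

*The regressor.* Define
$$\mathsf M_s=\begin{pmatrix}I&(\mathsf P_sB^{-1/2}m_Z)'\\-\mathsf P_sB^{-1/2}m_Z&I\end{pmatrix},$$
and define $\hat{\mathsf M}_s$ in the same way from $\hat m_Z$. The upper left blocks of their inverses are $H_s$ and the untrimmed $\hat H_s$.

As $\mathsf M_s-I$ is real and skew-symmetric, $\|\mathsf M_s^{-1}\|\le1$. For the same reason, with $\iota$ the inclusion of the first component,
$$\|\mathsf M_s^{-1}\iota m_Y(s)\|^2=\|(\mathsf M_s')^{-1}\iota m_Y(s)\|^2=m_Y(s)'H_sm_Y(s).$$
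By (12), the curves $f_1(s)=(\mathsf M_s')^{-1}\iota y_1(s)$ and $f_2(s)=\mathsf M_s^{-1}\iota y_2(s)$ therefore satisfy $\nu(f_j)\le\sqrt v+\sqrt r$.

Now let $\Xi$ refer to $X=Z$. Since $B^{-1/2}e_l=\beta_l^{-1/2}e_l$, (11) gives
$$\hat{\mathsf M}_s=\mathsf M_s+\mathsf U_s\,\Xi(I+\mathsf D\Xi)^{-1}\mathsf V_s,$$
with $\mathsf U_s,\mathsf V_s$ real, nonrandom and of norm $\lesssim\sqrt\ell$. Woodbury's identity yields
$$\hat{\mathsf M}_s^{-1}=\mathsf M_s^{-1}-\mathsf M_s^{-1}\mathsf U_sF_s\mathsf V_s\mathsf M_s^{-1},$$
where $F_s=\Xi(I+G_s\Xi)^{-1}$ and $G_s=\mathsf D+\mathsf V_s\mathsf M_s^{-1}\mathsf U_s$.

This holds on the intersection $\mathcal A_s$ of the events of Lemma 9 for $\mathsf D$ and for $G_s$. There $\|\hat{\mathsf M}_s^{-1}\|\le1+2n^5$, so no trimming occurs. Consequently,
$$\tilde T-v=\Big(\int y_1'H_sy_2\,ds-v\Big)-\int f_1'\,\mathsf U_sF_s1_{\mathcal A_s}\mathsf V_s\,f_2\,ds+\int y_1'(\hat H_s-H_s)y_2\,1_{\mathcal A_s^c}\,ds .$$

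The three blocks are independent. By (8), (12) and $0\preceq H_s\preceq I$, the first term has $L^2$ norm at most $2\sqrt{vr}+r$. By (8) and Lemma 9, the second has $L^2$ norm at most $6\theta(v+r)$. The third has $L^1$ norm $\lesssim n^6\cdot n^{-9}\cdot n\le r$. Hence
$$E|\tilde T-v|\le7\theta v+Cr .$$

By Markov's inequality, $|\tilde T-v|\le v/2+Cr$ with conditional probability at least $1-\delta/4$. Collecting the exceptional events, $|T-v|\le v/2+Cr$ and Lemma 8 hold together with probability at least $1-\delta$.

Under $H_0$, this gives $T\le C_1r\ell$ for $C_1$ large. It gives $T>C_1r\ell$ whenever $A(P)\ge Cr\ell^2$ for $C$ large. Since $r\lesssim n^{-\kappa}\ell^8$, the proof is complete. ∎

### Proof of Proposition 3

Choose subintervals $I_1<I_2<I_3$ of $\mathcal S$. The density ratios of $N(0,I+S_1)$ and $N(0,I+S_2)$ relative to $N(0,I)$, for $n$ observations and $\|S_1\|,\|S_2\|<1$, have inner product
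$$\det(I-S_1S_2)^{-n/2}. \tag{13}$$

*Part (i).* Let $k=\lceil n^{2/(2a+1)}\rceil$ and $\rho=\epsilon k^{-a}$, with $\epsilon\le1/2$. Take $W=Z=k^{-a/2}\xi$, where $\xi\sim N(0,I_k)$ is embedded isometrically in $L^2(I_3)$. Let
$$Y=\big(\sqrt\rho\,u'\xi+\sqrt{1-\rho}\,e\big)\varphi,$$
where $e$ is an independent standard normal, $\varphi$ is a unit vector of $L^2(I_2)$, and $u$ has a uniform prior on $\{\pm k^{-1/2}\}^k$. Each of these laws belongs to $\mathcal P(a,b)$, has $\|\Pi\|_{HS}\le1$ and has $A(P)=\rho$. Setting $\rho=0$ gives a null law.

By (13), the second moment of the averaged likelihood ratio is
$$E(1-\rho u'\tilde u)^{-n}\le E\exp(2\epsilon\sqrt k\,|u'\tilde u|).$$
This tends to one as $\epsilon\to0$, uniformly in $n$. For small $\epsilon$, the two error probabilities of any test thus sum to more than $2\delta$.

*Part (ii).* We match moments under random rotations. Changing one coordinate at a time follows Thépaut and Verzelen (2024) and Bordino and Berrett (2024). Write $(x)_k=x(x+1)\cdots(x+k-1)$.

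**Lemma 10.** *For $\tau\in[-1,1]$, let $I+S(\tau)$ be a $q\times q$ covariance matrix, $q\le4$, whose entries are polynomials of degree at most 2, with $\|S(\tau)\|\le\gamma\le1$. Draw $\tau_1,\dots,\tau_m$ independently from $\mu$.*

*Form $q$ vectors in $\mathbb R^{2m}$ whose $j$th coordinates are jointly $N(0,I+S(\tau_j))$ for $j\le m$ and $N(0,I)$ for $j>m$, independently over $j$. Rotate the vectors by independent Haar orthogonal matrices. Let $P_\mu$ be the law of $n$ such observations sharing the same $\tau_j$ and rotations.*

*If $\mu_0$ and $\mu_1$ have equal moments up to order $2K$, then*
$$\mathrm{TV}(P_{\mu_0},P_{\mu_1})\le2m\Big(\sum_{k>K}\gamma^{2k}\frac{(2n)_k}{(m/2)_k}\Big)^{1/2}.$$

*Proof.* We may assume $\gamma<1$. Otherwise, shrink $S$ and use the lower semicontinuity of total variation under weak convergence.

Change the priors of the $\tau_j$ one at a time. By Haar invariance, each step is a randomization of a smaller experiment, which keeps coordinate $j$ and the last $m$ coordinates and rotates in $\mathbb R^{m+1}$. Its covariance is $I+\mathbf uS(\tau)\mathbf u'$, where $\mathbf u=\operatorname{diag}(u_1,\dots,u_q)$ and the $u_i$ are independent and uniform on the sphere.

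By (13), the squared $L^2$ distance between the two density ratios in that experiment is
$$E\iint\det\big(I-S(\tau)\Delta S(\tilde\tau)\Delta\big)^{-n/2}\,d(\mu_0-\mu_1)(\tau)\,d(\mu_0-\mu_1)(\tilde\tau),$$
where $\Delta=\operatorname{diag}(u_i'\tilde u_i)$. Expand the integrand in homogeneous polynomials of $S(\tau)\Delta S(\tilde\tau)\Delta$. The $k$th has degree at most $2k$ in $\tau$, so it integrates to zero for $k\le K$. Factoring the determinant over eigenvalues shows that its modulus is at most $(2n)_k(\gamma\|\Delta\|)^{2k}/k!$.

The moments of a uniform vector on the sphere give $E\|\Delta\|^{2k}\le4(1/2)_k/(m/2)_k$, and $(1/2)_k\le k!$. The squared distance is therefore at most 16 times the stated sum. Total variation is at most half the distance, and there are $m$ steps. ∎

Take $K=\lceil2\log_2n\rceil$ and $\varepsilon=1/K$. We construct the priors by Chebyshev duality, as in Wu and Yang (2019). Every polynomial $p$ of degree at most $K$ satisfies
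$$|p(0)|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^K\max_{[\varepsilon^2,1]}|p|\le9\max_{[\varepsilon^2,1]}|p| .$$
By the Hahn–Banach and Riesz theorems, $p(0)=\int p\,d(\chi_+-\chi_-)$ for positive measures $\chi_\pm$ on $[\varepsilon^2,1]$ whose masses sum to at most 9. Normalize $\chi_+$, and $\chi_-$ plus a unit mass at zero, into two laws for $\tau^2$, and give $\tau$ a random sign. The resulting $\mu_0$ and $\mu_1$ have equal moments up to order $2K$. Moreover, $|\tau|\ge\varepsilon$ under $\mu_0$, and $\mu_1(\{0\})\ge1/5$.

With independent standard normals $\xi,e_1,e_2,e_3$, let $I+S(\tau)$ be the covariance of
$$(w,z^-,z^+,y)=(\xi,\ g\tau\xi+he_1,\ g\xi+he_2,\ g\xi+he_3).$$
Form the rotated vectors of Lemma 10. Embed $z^-$, $y$ and $z^+$ in $L^2(I_1)$, $L^2(I_2)$ and $L^2(I_3)$, and set
$$Z=\sigma(z^-+z^+),\qquad Y=\varepsilon\sigma y,\qquad\sigma^2=(4m)^{-b}/2 .$$
There are two cases.

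- If $b<a$, take $m=\lfloor n^{1/(a-b+1)}/2\rfloor$, $h=1$, $g^2=m/(144n)$ and $W=(2m)^{-a/2}w$, embedded in $\mathcal F$. Then $\|\Gamma\|^2\le2g^2\sigma^2(2m)^a\le1$. We may take $\gamma=2g$, and the $k$th term in Lemma 10 is at most $(4n\gamma^2/m)^k=9^{-k}$.
- If $b=a$, drop $w$ and take $W=Z$, $m=32n$, $h=0$, $g^2=1/3$ and $\gamma=1$. The sum in Lemma 10 telescopes to $\frac{(2n)_{K+1}}{(16n)_{K+1}}\cdot\frac{16n+K}{14n-1}\lesssim4^{-K}$.

In both cases, Assumptions 2 and 3 hold with $R=1$, and $\mathrm{TV}(P_{\mu_0},P_{\mu_1})\lesssim m2^{-K}\to0$.

It remains to specify $\Pi$, which we do in the rotated bases. Under $\mu_0$, for $j\le m$, it sends the $j$th basis vector on $I_1$ to $\varepsilon/\tau_j$ times the $j$th basis vector on $I_2$, and it vanishes elsewhere. This operator is causal. Under $\mu_1$, it instead sends the $j$th basis vector on $I_3$ to $\varepsilon$ times the $j$th on $I_2$. Either way, $\|\Pi\|\le1$ and $Y-\Pi Z$ is independent of $W$, so Assumption 1 holds.

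For any causal $\Pi_0$, the restriction of $\Pi_0\Gamma W$ to $I_2$ depends only on the restriction of $\Gamma W$ to $I_1$. The latter is independent of $\xi_j$ when $\tau_j=0$, whereas the $j$th coordinate of $\Pi\Gamma W$ is $\varepsilon\sigma g\xi_j$. Hence
$$A(P)\ge\varepsilon^2\sigma^2g^2\,\#\{j\le m:\tau_j=0\}.$$
Under $\mu_1$, this count exceeds $m/10$ with probability tending to one. In both cases, we then have
$$A(P)\gtrsim\varepsilon^2m^{1-a}\gtrsim n^{-(a-1)/(a-b+1)}\ell^{-2}.$$
At that separation, the two worst-case error probabilities of any test sum to at least $1-o(1)>2\delta$. ∎

### Proof of Proposition 4

The construction in Proposition 3(i) has $\|\Pi\|_{HS}\le1$, which gives the lower bound.

For the upper bound, run the test with $L=0$, $Q^X_0=I$, $r=\beta_0=n_*^{-2a/(2a+1)}$ and $D=d_0=\lceil r^{-1/a}\rceil$. Condition (2) holds, so only Lemma 8 needs to be checked again. We have
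$$E\|Y^\circ-\bar Y\|^2\le\|\Pi\Gamma\|_{HS}^2\|V_{W,D+1}\|\lesssim r,\qquad\operatorname{cov}(Z^\circ-\bar Z)\preceq CrI,$$
which gives its first claim. Under $H_0$, $\Pi$ is historical and $m_Y=\Pi m_Z$. Taking $\Pi_0=\Pi$ in (6) gives $v\le R^2r$. ∎

### Proof of Proposition 5

Given the projections, $\hat t^X_k$ has mean $\operatorname{tr}V_{X,k}$. By Assumption 2, its fourth central moment is $\lesssim n^{-2}(\operatorname{tr}V_{X,k})^4$. A union bound shows that, with probability $1-O(1/n)$, every $\hat t^X_k$ is within a factor of two of its mean.

On this event and that of Lemma 6, $\hat a\ge a$ and $\hat b\ge b$. Also, $t_k(V_X)\le\operatorname{tr}V_{X,k}\le2\hat t^X_k$. So Assumption 3 holds for $k\le n$ with exponents $(\hat a,\hat b)$ and constant $\max(R,4C_*)$.

Apply Proposition 2 conditionally on these observations. Each error probability is at most $\delta/2+\delta/4+O(1/n)\le\delta$.

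Finally, $\kappa$ is nondecreasing in $b$. It is also nondecreasing in $a$, because $(a-1)/(a-b+1)$ is nondecreasing in $a$ for $b\le2$ and exceeds one for $b>2$. Hence $\kappa(\hat a,\hat b)\ge\kappa(a,b)$. ∎
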